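\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gpost}{\Gamma_{\mathrm{post}}}
\newcommand{\GLap}{\Gamma_{\mathrm{Lap}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title[Uncertainty quantification with ReLU decoders]{Uncertainty quantification with ReLU decoders:\\ the law and the cost of the kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian inverse problems are often solved after replacing the forward map with a ReLU network. A recent loss function for Uncertainty Quantification Variational AutoEncoders (UQ-VAE) returns the Maximum A Posteriori (MAP) estimate and the Laplace covariance if the decoder is continuously differentiable, whereas a ReLU decoder has kinks on a null set. We ask whether a sufficiently good decoder keeps the MAP estimate off this set. In general it cannot. Along any sequence of ReLU decoders that converges to the forward map together with its Jacobian, the codimension $K$ of the kink at the MAP estimate is asymptotically at least a sum of independent Bernoulli variables, in the sense of generating functions. Their parameters compare the Hessian of the negative log-posterior with its Gauss--Newton approximation and do not depend on the networks. The bound is attained whenever the Jacobian has full row rank. If the Jacobian is injective and the MAP estimates are unique, it is the exact limit law for every such sequence. We also determine the minimizers of the UQ-VAE loss at a kink. For a fixed number of observations, a Jacobian error $\eps$ causes a worst case covariance error of order $\eps\sqrt K$ as long as this quantity is small, and one more decoder evaluation removes the factor $\sqrt K$. Two test cases are worked out analytically.
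\end{abstract}
\maketitle

\section{Introduction}
A Bayesian inverse problem asks for the distribution of the parameters of a model, conditioned on noisy measurements of its outputs \cite{stuart}. In large problems this distribution is commonly summarized by the MAP estimate and by a covariance matrix built from the Jacobian of the forward map at that point. An expensive forward map is often replaced by a Neural Network (NN), and derivative-informed training can make the Jacobian of the NN accurate as well \cite{dino}.

UQ-VAEs, introduced in Ref.~\cite{goh}, learn the map from the data to such a summary, with the forward map or its surrogate as decoder. Ref.~\cite{enhanced} gave a loss function that is exact for affine maps, and further variational objectives are compared in Ref.~\cite{srivastava}. Tonini, Bui-Thanh, Regazzoni, Dede' and Quarteroni \cite{source} replaced sampling by one-sided finite differences. For a $C^1$ decoder, they proved that the MAP estimate and the Laplace covariance are recovered as the step tends to zero. The NN decoders in their experiments are ReLU networks, which are differentiable only outside a null set of kinks. One may hope that the MAP estimate almost never meets this set, or at least that it does so more rarely as the decoder improves.

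The first hope is known to fail in related settings. Nonsmooth penalties attract minimizers to their kinks for open sets of data \cite{nikolova}, and a similar effect occurs in the weight space of ReLU networks \cite{laurent}. For convex polyhedral problems, the dimension of the face containing the solution measures the degrees of freedom \cite{meyer,tibshirani}. For projections onto cones its law is given by the intrinsic volumes \cite{amelunxen}, whose analogues for convex functions are weakly continuous \cite{colesanti}. These results concern a fixed nonsmooth problem or rely on convexity. An inverse problem is not convex, and the designer of the decoder is free to choose where the kinks are. We know of no result on the second hope.

In this work we show that it fails too, and we determine by how much. Let $J$ be the Jacobian of the true forward map at the MAP estimate, $H$ the Hessian of the negative log-posterior and $G$ its Gauss--Newton approximation. Let $b_i$ be the eigenvalues of $JH^{-1}J^\T$ relative to $JG^{-1}J^\T$. If the true MAP estimate is almost surely unique and nondegenerate, then any ReLU decoders $\psi_n$ converging to the forward map with their Jacobians satisfy
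\[
\limsup_{n\to\infty}\ \Prob\big(\psi_n\text{ is differentiable at its MAP estimate}\big)\le \E\prod_i\min\{1,b_i\},
\]
whatever their depth, width or training. This is one case of a bound on the whole generating function of the codimension of the kink (Theorem~\ref{thm:law}). When $J$ has full row rank, a single sequence of decoders attains the whole bound (Theorem~\ref{thm:sharp}). Since kinks cannot be avoided, we also extend the theorem of Ref.~\cite{source} to them, with an error bound whose dependence on the codimension is optimal (Theorem~\ref{thm:loss} and Proposition~\ref{prop:max}).

Section~\ref{sec:bip} contains the setting and the general results. Section~\ref{sec:tests} applies them to an exponential and to a linear inverse problem, and Section~\ref{sec:concl} discusses their limits.

\section{Bayesian inverse problems}\label{sec:bip}
We consider the model
\[
Y=\F(U)+E,\qquad U\sim\mathcal N(0,I_D),\qquad E\sim\mathcal N(0,I_O),
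\]
where $U$ and $E$ are independent and $\F\in C^2(\R^D,\R^O)$. General Gaussian priors and noises reduce to this case by affine changes of variables. If Cholesky factors are used, these changes preserve the triangular structure needed below. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, spectral and Frobenius norms.

For a continuous map $f:\R^D\to\R^O$ we set
\begin{align}
\Phi_f(u;y)&=\tfrac12|u|^2+\tfrac12|y-f(u)|^2,\notag\\
\varphi_f(y)&=\tfrac12|y|^2-\min_u\Phi_f(u;y)=\max_u\Big(y\cdot f(u)-\tfrac12|f(u)|^2-\tfrac12|u|^2\Big).\label{eq:phi}
\end{align}
A MAP estimate for $f$ is a global minimizer $u$ of $\Phi_f(\cdot;y)$. It exists and satisfies $|u|\le|y-f(0)|$. The function $\varphi_f$ is convex, even when $\Phi_f$ is not, and $f(u)$ is a subgradient of $\varphi_f$ at $y$.

Let $\Omega$ be the open set of data $y$ for which $\F$ has a unique MAP estimate $u(y)$ and the Hessian of $\Phi_\F(\cdot;y)$ at $u(y)$ is positive definite. For $y\in\Omega$ we write
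\[
J=J_\F(u(y)),\quad r=y-\F(u(y)),\quad G=I+J^\T J,\quad H=G-\sum_{i=1}^O r_i\nabla^2\F_i(u(y)).
\]
Thus $H$ is that Hessian and $u(y)=J^\T r$. As in Ref.~\cite{source}, the Laplace covariance is $\GLap=G^{-1}$. By the implicit function theorem, $u(\cdot)$ is $C^1$ on $\Omega$ with derivative $H^{-1}J^\T$. Hence
\begin{equation}\label{eq:hessF}
\nabla\varphi_\F(y)=\F(u(y)),\qquad \nabla^2\varphi_\F(y)=JH^{-1}J^\T .
\end{equation}

A \emph{ReLU decoder} is a continuous map $\psi:\R^D\to\R^O$ that is affine on each cell of a finite polyhedral complex covering $\R^D$. These are exactly the maps computed by ReLU networks \cite{arora}. For small $z$ we have $\psi(u+z)=\psi(u)+\psi'(u;z)$, where the directional derivative $\psi'(u;\cdot)$ is piecewise linear. The set
\[
T_\psi(u)=\big\{v:\ \psi'(u;z+tv)=\psi'(u;z)+t\psi'(u;v)\ \text{ for all }z\in\R^D,\ t\in\R\big\}
\]
is a subspace on which $\psi'(u;\cdot)$ is linear. We call its codimension the \emph{kink order} of $\psi$ at $u$. The kink order is zero exactly when $\psi$ is differentiable at $u$. If $u$ is in the relative interior of a face of the complex, then $T_\psi(u)$ contains the directions of that face, so the kink order is at most its codimension. We denote by $P_T$ the orthogonal projection onto a subspace $T$.

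\subsection{Loss function}
Let $\mu\in\R^D$, let $C$ be lower triangular with positive diagonal and columns $c_1,\dots,c_D$, and let $\Gamma=CC^\T$. For a decoder $\psi$ and $\theta>0$, the loss function of Ref.~\cite{source} reads
\begin{equation}\label{eq:loss}
L_\theta(\mu,C)=2\Phi_\psi(\mu;y)+\theta^2\tr(\Gamma^{-1}+\Gamma)+\sum_{k=1}^D|\psi(\mu+\theta c_k)-\psi(\mu)|^2 .
\end{equation}
The reported mean is $\mu$ and the reported covariance is $\Gpost=\Gamma^2$. We omit the correction of the noise model by the mean and covariance of the decoder error. The result of Ref.~\cite{source} is the following.

\begin{thm}[{\cite[Theorem 2]{source}}]\label{thm:old}
Let $\psi$ be $C^1$ and let $\Phi_\psi(\cdot;y)$ have a single stationary point $u_*$. If stationary points $(\mu,C)$ of $L_\theta$ converge as $\theta\to0$ and the limit of $C$ is invertible, then in the limit $\mu=u_*$ and $\Gpost=(I+J_\psi(u_*)^\T J_\psi(u_*))^{-1}$.
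\end{thm}

Its counterpart for ReLU decoders shows where the kink order enters.

\begin{thm}\label{thm:loss}
Let the ReLU decoder $\psi$ have a unique MAP estimate $u_*$ for the datum $y$, with kink order $K$. Write $\psi'=\psi'(u_*;\cdot)$ and $\ell(z)=u_*\cdot z-(y-\psi(u_*))\cdot\psi'(z)$. For all sufficiently small $\theta$ the following holds.

\emph{(i)} The global minimizers of $L_\theta$ are the pairs $(u_*+\theta z,C)$ such that $(z,C)$ minimizes
\[
\mathcal E(z,C)=|z|^2+|\psi'(z)|^2+\tr(\Gamma^{-1}+\Gamma)+\sum_{k=1}^D|\psi'(z+c_k)-\psi'(z)|^2
\]
under the constraint $\ell(z)=0$.

\emph{(ii)} Let $J\in\R^{O\times D}$ be such that $\psi'-J$ is $\eps$-Lipschitz, and set $G=I+J^\T J$ and
\[
\sigma=\eps\,(2\|J\|+\eps)\,(\sqrt O+\sqrt K).
\]
If $\sigma\le1/3$, every global minimizer satisfies $(1-3\sigma)G^{-1}\preceq\Gpost\preceq(1+3\sigma)G^{-1}$.
\end{thm}

\begin{proof}
(i) The sublevel sets of $L_\theta$ and $\mathcal E$ are compact, so both problems have minimizers. For small $z$,
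\begin{equation}\label{eq:local}
2\Phi_\psi(u_*+z;y)-2\Phi_\psi(u_*;y)=2\ell(z)+|z|^2+|\psi'(z)|^2 .
\end{equation}
Since $\ell$ is positively homogeneous and $u_*$ is a minimizer, $\ell\ge0$. Comparing a minimizer of $L_\theta$ with $(u_*,I)$ gives
\[
2\Phi_\psi(\mu;y)-2\Phi_\psi(u_*;y)+\theta^2\tr(\Gamma^{-1}+\Gamma)=\mathcal O(\theta^2).
\]
By uniqueness $\mu\to u_*$. By \eqref{eq:local}, $z=(\mu-u_*)/\theta$ stays bounded, and so do $C$ and $C^{-1}$. On bounded sets of $(z,C)$ and for small $\theta$ we have the identity
\[
L_\theta(u_*+\theta z,C)=2\Phi_\psi(u_*;y)+\theta^2\big(\mathcal E(z,C)+2\ell(z)/\theta\big).
\]
There is $c>0$ with $\ell(z)\ge c\dist(z,\{\ell=0\})$. To see this, take one of the finitely many polyhedral cones on which $\ell$ is linear, write $z$ as a nonnegative combination of its generators and delete the generators where $\ell>0$. Moreover, $\mathcal E$ is Lipschitz in $z$ on bounded sets. If $\ell(z)>0$ and $\theta$ is small, moving $z$ to a nearest zero of $\ell$ therefore lowers the loss. This proves (i).

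(ii) Let $(z,C)$ be a minimizer and $T=T_\psi(u_*)$. Write $\Delta_k=\psi'(z+c_k)-\psi'(z)=Jc_k+e_k$. The map $(\psi'-J)\circ P_T$ is linear, with Frobenius norm at most $\eps\sqrt O$, and $e_k$ differs from its value at $c_k$ by at most $\eps|(I-P_T)c_k|$. With $\nu=(\sqrt O+\sqrt K)\|C\|$, this gives
\begin{equation}\label{eq:ek}
\sum_k|e_k|^2\le\eps^2\nu^2,\qquad \sum_k|\Delta_k|^2\le(\|J\|+\eps)^2\nu^2 .
\end{equation}
Let $S=C^\T GC-(C^\T C)^{-1}$ and let $X$ be its lower triangular part, diagonal included. We take right derivatives at $t=0$ along the admissible curve $C(I-tX)$, with $z$ fixed, and denote them by dots. Then $|\dot e_k|\le\eps|\dot c_k|$ and $\sum_k|\dot c_k|^2\le\|C\|^2\|X\|_{\mathrm F}^2$. Minimality and \eqref{eq:ek} yield
\[
0\le\tfrac12\dot{\mathcal E}=-\|X\|_{\mathrm F}^2+\sum_k\big(e_k\cdot J\dot c_k+\Delta_k\cdot\dot e_k\big)\le-\|X\|_{\mathrm F}^2+\sigma\|C\|^2\|X\|_{\mathrm F}.
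\]
Hence $\|S\|\le\sqrt2\|X\|_{\mathrm F}\le\sqrt2\sigma\|C\|^2$. Testing $S$ on a leading eigenvector of $C^\T C$ gives $\|S\|\ge\|C\|^2-\|C\|^{-2}$. As $\sqrt2\sigma\le1/2$, we get $\|C\|^4\le2$. Finally,
\[
\|\Gamma G\Gamma-I\|=\|CSC^\T\|\le2\sqrt2\,\sigma\le3\sigma,
\]
and $\Gamma G\Gamma$ has the same eigenvalues as $G^{1/2}\Gpost G^{1/2}$.
\end{proof}

\emph{Remark.} The factor $\sqrt K$ arises because different columns of $C$ probe different affine pieces. It is known that such differences need not assemble into a generalized gradient \cite{khan}. Proposition~\ref{prop:max} shows that the factor is attained even though $C$ is optimized.

The factor can be removed by differentiating at a nearby generic point, an idea borrowed from gradient sampling \cite{burke}. This takes $D+2$ decoder evaluations instead of $D+1$.

\begin{cor}\label{cor:shift}
Let $\psi$, $u_*$, $J$, $G$ and $\eps$ be as in Theorem~\ref{thm:loss}, with no condition on $\sigma$. In the last sum of \eqref{eq:loss}, replace $\mu$ by $\mu+\sqrt\theta\,\zeta$. For almost every $\zeta\in\R^D$ and all sufficiently small $\theta$, the global minimizer satisfies $\mu=u_*$ and $\|\Gpost^{-1}-G\|\le\eps(2\|J\|+\eps)$.
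\end{cor}

\begin{proof}
Near almost every $\zeta$, the map $\psi'$ is linear, with a matrix $J_\zeta$ such that $\|J_\zeta-J\|\le\eps$. As before, minimizers have $\mu-u_*=\mathcal O(\theta)$ and bounded $C$. For such pairs the sum evaluates $\psi$ only at points $u_*+\sqrt\theta(\zeta+\mathcal O(\sqrt\theta))$, so it equals $\theta^2\|J_\zeta C\|_{\mathrm F}^2$. The loss then separates in $\mu$ and $C$, and its minimum is at $\mu=u_*$, $\Gamma^{-2}=I+J_\zeta^\T J_\zeta$.
\end{proof}

\subsection{Distribution of the kink order}
For $y\in\Omega$ we set
\[
A=JG^{-1}J^\T=I-(I+JJ^\T)^{-1},\qquad B=JH^{-1}J^\T .
\]
Both matrices are positive definite on the range of $J$ and vanish on its orthogonal complement. Let $b_i(y)$ be the eigenvalues of $A^{-1}B$ on that range. If $J$ is injective, they are the eigenvalues of $H^{-1}G$. We define
\begin{equation}\label{eq:Pi}
p_i(y)=\max\{0,1-b_i(y)\},\qquad \Pi(s,y)=\prod_i\big(1-p_i(y)+s\,p_i(y)\big).
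\end{equation}
Thus $\Pi(\cdot,y)$ is the generating function of a sum of independent Bernoulli variables with parameters $p_i(y)$. It depends only on the true forward map.

Let $\psi_n$ be ReLU decoders. Let $u_n(y)$ be any measurable choice of MAP estimates for $\psi_n$, and let $K_n(y)$ be the kink order of $\psi_n$ at $u_n(y)$. We call the sequence \emph{consistent} if $\psi_n\to\F$ locally uniformly and the Lipschitz constant of $\psi_n'(u_n(y);\cdot)-J(y)$ tends to zero in measure on compact subsets of $\Omega$. Jacobians are thus required to be accurate only at the MAP estimate. Convergence in $W^{1,\infty}_{\mathrm{loc}}$ implies consistency, since then $u_n(y)\to u(y)$ on $\Omega$. We write $\E[\,\cdot\,;\mathcal B]$ for the expectation over $Y$ restricted to the event $\{Y\in\mathcal B\}$, and we set $0^0=1$.

\begin{thm}\label{thm:law}
Let $\psi_n$ be a consistent sequence of ReLU decoders.

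\emph{(i)} For every Borel set $\mathcal B\subset\Omega$ and every $s\in[0,1]$,
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\E\big[s^{K_n(Y)};\mathcal B\big]\le\E\big[\Pi(s,Y);\mathcal B\big].
\end{equation}
In particular,
\begin{align*}
\limsup_{n\to\infty}\Prob(K_n=0,\ Y\in\mathcal B)&\le\E\Big[\prod_i(1-p_i);\mathcal B\Big],\\
\liminf_{n\to\infty}\E[K_n;\mathcal B]&\ge\E\Big[\sum_ip_i;\mathcal B\Big].
\end{align*}

\emph{(ii)} Suppose that each $\psi_n$ has a unique MAP estimate for every datum in an open set $\Omega'\subset\Omega$. Then $b_i\le1$ on $\Omega'$ for all $i$. If, moreover, $J$ is injective on $\Omega'$, then for $\mathcal B\subset\Omega'$ the limit in \eqref{eq:main} exists and equality holds.
\end{thm}

The proof compares the Hessians of the convex functions $\varphi_{\psi_n}$ and $\varphi_\F$. We first compute the former, adapting the degrees of freedom formula of Refs.~\cite{meyer,tibshirani}.

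\begin{lem}\label{lem:hess}
Let $\psi$ be a ReLU decoder. Outside a closed null set, $\varphi_\psi$ is locally a polynomial of degree at most two and, for every MAP estimate $u$,
\[
\nabla^2\varphi_\psi(y)=I-(I+\Lambda\Lambda^\T)^{-1},\qquad \Lambda=\psi'(u;P_T\,\cdot\,),\quad T=T_\psi(u).
\]
If the MAP estimate is unique throughout an open set, then $\varphi_\psi$ has a locally Lipschitz gradient there.
\end{lem}

\begin{proof}
For each face $\kappa$ of the complex, extend $\psi|_\kappa$ affinely to the affine hull of $\kappa$ and maximize the expression in \eqref{eq:phi} over that hull. This problem is strictly concave. Its solution $u_\kappa(y)$ is affine in $y$ and its value $q_\kappa(y)$ has degree at most two. A MAP estimate $u$ in the relative interior of $\kappa$ equals $u_\kappa(y)$, and then $\varphi_\psi(y)=q_\kappa(y)$.

We remove the closed null set where two distinct polynomials of the family $\{q_\kappa\}$ agree. At a remaining point $y$, continuity gives $\varphi_\psi=q_\kappa$ near $y$. The directions of $\kappa$ lie in $T$, so for $\eta\in\R^O$
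\[
\eta^\T\nabla^2\varphi_\psi(y)\eta=\max_{v\parallel\kappa}\big(2\eta\cdot\Lambda v-|\Lambda v|^2-|v|^2\big)\le\max_{v\in T}\big(2\eta\cdot\Lambda v-|\Lambda v|^2-|v|^2\big).
\]
Conversely, for $v\in T$, inserting $u+tv$ in \eqref{eq:phi} at the datum $y+t\eta$ gives a lower bound for $\varphi_\psi(y+t\eta)$ that is exact at $t=0$. Comparing second derivatives in $t$ gives the opposite inequality. The last maximum equals $\eta^\T(I-(I+\Lambda\Lambda^\T)^{-1})\eta$.

Where the MAP estimate is unique, it is continuous in $y$. Being a continuous selection among the affine maps $u_\kappa$, it is locally Lipschitz. Its image under $\psi$ is a continuous subgradient of $\varphi_\psi$, hence the gradient.
\end{proof}

\begin{lem}\label{lem:MA}
Let the ReLU decoders $\psi_n$ converge to $\F$ locally uniformly. Let $R\in\R^{O\times j}$ be injective, let $s\in[0,1]$ and set
\[
d_n=\det\big(sI+(1-s)R^\T\nabla^2\varphi_{\psi_n}R\big),\qquad d=\det\big(sI+(1-s)R^\T BR\big).
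\]
Then $\limsup_n\int\chi d_n\le\int\chi d$ for every nonnegative $\chi\in C_c(\Omega)$. If $\chi$ is supported in an open set where all $\psi_n$ have unique MAP estimates, then $\int\chi d_n\to\int\chi d$.
\end{lem}

\begin{proof}
The Monge--Amp\`ere measure of a convex function $g$ on $\R^j$ assigns to a Borel set the volume of its image under the subdifferential of $g$. We use two classical facts \cite[Sections 1.1 and 1.2]{gutierrez}. The measure has density $\det\nabla^2g$ on open sets where $g$ is $C^2$. If convex functions converge locally uniformly, their measures converge against continuous compactly supported functions.

For $y_0$ orthogonal to the range of $R$, let
\[
g_n(x)=\tfrac s2|x|^2+(1-s)\varphi_{\psi_n}(y_0+Rx).
\]
The MAP estimates are locally bounded, so $\varphi_{\psi_n}\to\varphi_\F$ locally uniformly. By \eqref{eq:hessF}, the measures of $g_n$ converge to $d(y_0+Rx)\,\mathrm dx$ on the set where $y_0+Rx\in\Omega$. For almost every $y_0$, the slice meets all the exceptional sets of Lemma~\ref{lem:hess} in a null set, so the measure of $g_n$ dominates $d_n(y_0+Rx)\,\mathrm dx$. Where $\nabla g_n$ is locally Lipschitz, it maps null sets to null sets and the two measures coincide. This proves both claims on almost every slice. Since $0\preceq\nabla^2\varphi_{\psi_n}\preceq I$, the $d_n$ are uniformly bounded, and we may integrate over $y_0$ by Fatou's lemma and dominated convergence.
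\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $T_n=T_{\psi_n}(u_n(y))$ and $M_n=I-(I+JP_{T_n}J^\T)^{-1}$. By Lemma~\ref{lem:hess} and consistency, $\nabla^2\varphi_{\psi_n}-M_n$ is bounded and tends to zero locally in measure on $\Omega$. We may therefore replace $\nabla^2\varphi_{\psi_n}$ by $M_n$ in the definition of $d_n$, and we do so. The matrices $I+JJ^\T$ and $I+JP_{T_n}J^\T$ differ by a positive semidefinite matrix of rank at most $K_n$. Hence
\begin{equation}\label{eq:ranks}
0\preceq M_n\preceq A,\qquad\rank(A-M_n)\le K_n,\qquad\rank M_n\le D-K_n .
\end{equation}
Fix $s\in(0,1]$. Let $w$ be the weak-$*$ limit in $L^\infty(\Omega)$ of a subsequence of $s^{K_n}$, and let $y_0$ be a Lebesgue point of $w$. Since $Y$ has a density, it suffices to compare $w(y_0)$ with $\Pi(s,y_0)$.

(i) Let $b_1,\dots,b_j$ be the eigenvalues at $y_0$ that are smaller than one. If $j=0$, then $w(y_0)\le1=\Pi(s,y_0)$. Otherwise, choose $R$ such that
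\[
R^\T A(y_0)R=I_j,\qquad R^\T B(y_0)R=\diag(b_1,\dots,b_j).
\]
Then $d(y_0)=\Pi(s,y_0)$. Given $\tau\in(0,1)$, we have $\|R^\T AR-I\|\le\tau$ near $y_0$. By \eqref{eq:ranks}, the quadratic forms of $R^\T M_nR$ and $R^\T AR$ agree on a subspace of dimension at least $j-K_n$. So at least $j-K_n$ eigenvalues of $R^\T M_nR$ are at least $1-\tau$, and the others are nonnegative. It follows that
\[
d_n\ge(1-\tau)^js^{K_n}\quad\text{near }y_0 .
\]
Lemma~\ref{lem:MA} gives $(1-\tau)^jw\le d$ almost everywhere near $y_0$. As $d$ is continuous and $\tau$ is arbitrary, $w(y_0)\le\Pi(s,y_0)$. This proves \eqref{eq:main} for $s>0$, and the case $s=0$ follows by monotonicity in $s$. The bound on the mean follows from $K_n\ge(1-s^{K_n})/(1-s)$ by letting $s\uparrow1$.

(ii) The second claim of Lemma~\ref{lem:MA}, with $j=1$ and $s=0$, shows that $M_n\to B$ weakly on $\Omega'$. By \eqref{eq:ranks}, $B\preceq A$, that is, $b_i\le1$. If $J$ is injective and $y_0\in\Omega'$, we choose $R$ as above but with all $j=D$ eigenvalues, so that again $d(y_0)=\Pi(s,y_0)$. Near $y_0$, the matrix $R^\T M_nR$ has at least $K_n$ zero eigenvalues and norm at most $1+\tau$. Hence $d_n\le(1+\tau)^Ds^{K_n}$, and the second claim of Lemma~\ref{lem:MA} gives $w(y_0)\ge\Pi(s,y_0)$. This proves equality for $s>0$. It extends to $s=0$ because both sides are polynomials in $s$ of degree at most $D$.
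\end{proof}

\emph{Remark.} Both hypotheses on the decoder in Theorem~\ref{thm:old} are affected. Where some $b_i<1$, differentiability at the MAP estimate fails for a nonvanishing fraction of the data. In any open set where some $b_i>1$, uniqueness fails at some datum for all large $n$.

\emph{Remark.} The bound is nontrivial as soon as one of the quadratic forms $\nabla^2\F_i(0)$ is nonzero on the row space of $J_\F(0)$. Indeed, $\F(0)\in\Omega$, the map $y\mapsto r$ is a local diffeomorphism there, and
\[
A-B=-\sum_ir_i\,JG^{-1}\nabla^2\F_i(0)G^{-1}J^\T+o(|r|).
\]
This matrix has a positive eigenvalue for an open set of small $r$.

\subsection{Optimal decoders}
We now show that \eqref{eq:main} cannot be improved when the observations are locally independent, which requires $O\le D$.

\begin{thm}\label{thm:sharp}
Suppose that $J$ has rank $O$ for almost every $y\in\Omega$. There are ReLU decoders $\psi_n\to\F$ in $W^{1,\infty}_{\mathrm{loc}}$ such that, for any choice of their MAP estimates and all $s\in[0,1]$,
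\[
\lim_{n\to\infty}\E\big[s^{K_n(Y)};\Omega\big]=\E\big[\Pi(s,Y);\Omega\big].
\]
\end{thm}

\begin{proof}
For $H'\succeq0$ and $G'\succ0$, let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $(G')^{-1}H'$. Let $\pi(H',G')$ be the mean of $1/(1+N)$, where $N$ is a sum of independent Bernoulli variables with parameters $1-1/\max\{1,\lambda_i\}$. The function $\pi$ is continuous. Where $J$ has rank $O$, put $\bar H=J^\T B^{-1}J$. The eigenvalues of $G^{-1}\bar H$ are the numbers $1/b_i$ and $D-O$ zeros, so
\[
\pi(\bar H,G)=\int_0^1\Pi(s,y)\,\mathrm ds .
\]
For each $\tau>0$ we construct a ReLU decoder that is within $2\tau$ of $\F$ in $W^{1,\infty}(\{|u|<1/\tau\})$ and satisfies
\begin{equation}\label{eq:goal}
\E\big[(1+K)^{-1};\Omega\big]\ge\E\big[\pi(\bar H,G);\Omega\big]-5\tau .
\end{equation}
This suffices. Taking $\tau=1/n$, every limit point of the polynomials $\E[s^{K_n};\Omega]$ lies below $\E[\Pi(s,Y);\Omega]$ on $[0,1]$ by Theorem~\ref{thm:law}. By \eqref{eq:goal} its integral over $[0,1]$ is at least as large, so the two polynomials coincide.

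The residual $r$ vanishes only at $y=\F(0)$. We can thus fix a compact set $Q\subset\Omega$ with $\Prob(Y\in\Omega\setminus Q)<\tau$ on which $r\ne0$ and $J$ has rank $O$. The map $u(\cdot)$ is injective on $Q$, because $y=\F(u)+(JJ^\T)^{-1}Ju$.

\emph{Step 1: removing the curvature transverse to the MAP estimates.} By \eqref{eq:hessF}, the convex conjugate $\varphi_\F^*$ is $C^2$ near $\F(u(Q))$, with Hessian $B^{-1}$ at $\F(u(y))$. Hence
\[
g(u)=\tfrac12|u|^2+\tfrac12|\F(u)|^2-\varphi_\F^*(\F(u))
\]
is $C^2$ on an open neighborhood of $u(Q)$, and $g\ge0$ by \eqref{eq:phi}. We have
\begin{equation}\label{eq:split}
\Phi_\F(u;y)-\min\Phi_\F(\cdot;y)=g(u)+\big[\varphi_\F(y)+\varphi_\F^*(\F(u))-y\cdot\F(u)\big].
\end{equation}
The bracket is nonnegative. At $u=u(y)$ it vanishes and has Hessian $\bar H$. At that point we therefore have $g=0$, $\nabla g=0$ and $\nabla^2g=H-\bar H$.

Let $\alpha\in(0,1/2)$. Since $u(\cdot)$ is injective and $r\neq0$ on $Q$, there is a smooth field $v:\R^D\to\R^O$, compactly supported in the neighborhood above, such that
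\[
1-2\alpha<t(y):=r\cdot v(u(y))<1-\alpha\qquad(y\in Q).
\]
For $\rho>0$ let $\tilde\F=\F+\rho\tanh(g/\rho)\,v$. As $\nabla g$ vanishes wherever $g$ does, $\tilde\F-\F\to0$ uniformly with its first derivatives as $\rho\to0$. Moreover,
\[
\Phi_{\tilde\F}(u;y)\ge\Phi_\F(u;y)-\rho\tanh(g/\rho)\;v(u)\cdot(y-\F(u)).
\]
On a ball around $u(y)$, with radius independent of $y\in Q$ and of $\rho$, we have $v(u)\cdot(y-\F(u))\le1-\alpha/2$. There, $0\le\rho\tanh(g/\rho)\le g$ and \eqref{eq:split} give
\[
\Phi_{\tilde\F}-\min\Phi_\F\ge\tfrac\alpha2\,(\Phi_\F-\min\Phi_\F).
\]
Outside that ball, $\Phi_\F-\min\Phi_\F$ is bounded away from zero uniformly on $Q$, while the perturbation is $\mathcal O(\rho)$. For small $\rho$ and all $y\in Q$, the point $u(y)$ is therefore the unique MAP estimate for $\tilde\F$. The quantities $r$, $J$ and $G$ are unchanged, and the Hessian becomes
\[
\tilde H=(1-t)H+t\bar H\succ0 .
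\]
We fix $\alpha$ so small that $\pi(\tilde H,G)\ge\pi(\bar H,G)-\tau$ on $Q$. We then fix $\rho$ so small that, in addition, $\|\tilde\F-\F\|_{W^{1,\infty}}\le\tau$.

\emph{Step 2: interpolation on an aligned grid.} Fix $y_0\in Q$ and a matrix $W$ with
\[
W^\T G(y_0)W=I,\qquad W^\T\tilde H(y_0)W=\diag(\lambda_1,\dots,\lambda_D),\qquad\lambda_i>0.
\]
For $h>0$ and $\omega\in[0,1)^D$, introduce coordinates $x$ by $u=hW(x+\omega)$. The hyperplanes $x_i\in\Z$ and $x_i-x_k\in\Z$ cut $\R^D$ into the simplices of the Freudenthal triangulation. Let $\psi_{h,\omega}$ be the piecewise affine interpolant of $\tilde\F$ on it. On bounded sets its error is $\mathcal O(h^2)$ and the error of its Jacobian is $\mathcal O(h)$.

For $y\in Q$, let $\xi$ be the coordinates of $u(y)$. If $\omega$ is uniformly distributed, so is $\xi$ modulo $\Z^D$. Consider the minimizers of $\Phi_{\psi_{h,\omega}}(\cdot;y)$ on a closed ball centered at $u(y)$, of any fixed radius at most one. By the quadratic growth of $\Phi_{\tilde\F}$, they satisfy $|x-\xi|\le R_0$ for small $h$, with $R_0$ independent of $y$, $h$, $\omega$ and the radius. On that region we use
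\[
\Phi_{\psi_{h,\omega}}=\Phi_{\tilde\F}-(y-\tilde\F)\cdot(\psi_{h,\omega}-\tilde\F)+\mathcal O(h^4).
\]
The Hessian of $-r\cdot\tilde\F$ at $u(y)$ is $\tilde H-G$. The interpolant of $x_i^2$ exceeds it by $\{x_i\}(1-\{x_i\})$, where $\{\cdot\}$ is the fractional part. Taylor's formula then gives
\begin{gather}
h^{-2}\big(\Phi_{\psi_{h,\omega}}(u;y)-\min\Phi_{\tilde\F}(\cdot;y)\big)=\Psi(x,\xi)+o(1),\label{eq:cell}\\
\Psi(x,\xi)=\sum_{i=1}^D\Big(\frac{\lambda_i}2(x_i-\xi_i)^2+\frac{\lambda_i-1}2\{x_i\}(1-\{x_i\})\Big),\notag
\end{gather}
as $(y,h)\to(y_0,0)$, uniformly in $\omega$ and in $|x-\xi|\le R_0$. We take $R_0$ large enough for this region to contain also the minimizers of $\Psi(\cdot,\xi)$.

Let $x$ minimize $\Psi(\cdot,\xi)$. If $x_i\in\Z$, the one-sided optimality conditions give $\lambda_i|x_i-\xi_i|\le(\lambda_i-1)/2$. The number of integer coordinates of $x$ is therefore at most
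\[
N(\xi)=\#\big\{i:\ \dist(\xi_i,\Z)\le\tfrac12(1-1/\lambda_i)\big\}.
\]
For uniform $\xi$, the mean of $1/(1+N(\xi))$ is $\pi(\tilde H(y_0),G(y_0))$. If instead $m<x_i<m+1$ with $m\in\Z$, then $x_i=\lambda_i\xi_i-(\lambda_i-1)(m+\frac12)$. So, for almost every $\xi$, no two noninteger coordinates of any minimizer differ by an integer. Every minimizer then lies in the relative interior of a simplex of codimension at most $N(\xi)$.

The simplices of codimension greater than $N(\xi)$ form a closed set, possibly empty. Let $\delta(\xi)$ be the infimum of $\Psi(\cdot,\xi)-\min\Psi(\cdot,\xi)$ over that set. We have shown that $\delta(\xi)>0$ almost everywhere. Choose $\delta_0>0$ such that $\delta(\xi)>\delta_0$ with probability at least $1-\tau$. For $y$ in a neighborhood of $y_0$ and small $h$, the error in \eqref{eq:cell} is at most $\delta_0/2$. The kink order $K$ at any of the minimizers considered above then satisfies
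\begin{equation}\label{eq:patch}
\frac1{1+K}\ge\frac{\mathbf 1_{\{\delta(\xi)>\delta_0\}}}{1+N(\xi)} .
\end{equation}
After shrinking the neighborhood, the average over $\omega$ of the right hand side is at least $\pi(\tilde H(y),G(y))-2\tau$.

\emph{Step 3: gluing.} Cover $Q$ by finitely many such neighborhoods. Choose disjoint compact sets $Q_1,\dots,Q_L\subset Q$, each inside one of them, that miss a part of $Q$ of probability less than $\tau$. For each $a\le L$ and small $h$, Fubini's theorem provides a shift $\omega$ for which the right hand side of \eqref{eq:patch} has expectation on $Q_a$ at least $\E[\pi(\tilde H,G)-2\tau;Q_a]$. Call the corresponding interpolant $\psi^a$.

The compact sets $u(Q_a)$ are disjoint. Let $\beta_a\ge0$ be compactly supported piecewise affine cutoffs, independent of $h$, with disjoint supports and with $\beta_a=1$ near $u(Q_a)$. Take a ball centered at the origin that contains these supports and has radius larger than $1/\tau$ and than $1+\max_Q|y-\tilde\F(0)|$. Let $\psi^0$ be a ReLU decoder that agrees on this ball with an interpolant of $\tilde\F$ on a uniform mesh of size $h$. We define, componentwise,
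\[
\psi=\psi^0+\sum_{a=1}^L\max\big\{-h\beta_a,\ \min\{h\beta_a,\ \psi^a-\psi^0\}\big\}.
\]
This is a ReLU decoder, and $\psi-\tilde\F=\mathcal O(h)$ in $W^{1,\infty}$ on the ball. Since $\psi^a-\psi^0=\mathcal O(h^2)$, for small $h$ we have $\psi=\psi^a$ on a fixed neighborhood of $u(Q_a)$. For $y\in Q$, the MAP estimates for $\psi$ lie in the ball and converge to $u(y)$ uniformly as $h\to0$. Hence \eqref{eq:patch} applies to all of them when $y\in Q_a$. Adding the five losses of size $\tau$ gives \eqref{eq:goal}.
\end{proof}

\section{Test cases}\label{sec:tests}
We treat two examples analytically. In the first, every consistent sequence of decoders has kinks of order proportional to $D$. In the second, a kink of such an order ruins the reported covariance.

\subsection{Exponential Bayesian inverse problem}
Ref.~\cite{source} tests the loss on the elementwise exponential with prior $\mathcal N(-3\cdot\mathbf 1,4I)$ and $25\le D=O\le150$, using the exact map as decoder. We examine what happens if a ReLU decoder is used instead. With the same noise level on all outputs, the normalized map is $\F_i(u)=ae^{2u_i}$ for some $a>0$.

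The problem splits into $D$ independent scalar problems. In each of them the MAP estimate is unique wherever $\varphi_\F$ is differentiable, because $\F$ is injective. Stationarity reads
\begin{equation}\label{eq:exp}
y_i=\F_i+\frac{u_i}{2\F_i},
\end{equation}
and the Hessian degenerates only at the countably many critical values of the right hand side. Thus $\Prob(Y\in\Omega)=1$. We find $G_{ii}=1+4\F_i^2$ and $H_{ii}=G_{ii}-2u_i$. Hence $p_i=0$ if $u_i\ge0$, and
\[
p_i=\frac{2|u_i|}{1+4a^2e^{4u_i}+2|u_i|}\qquad\text{if }u_i<0,\text{ that is, if }y_i<a .
\]
Let $\bar p=\E p_1>0$. By independence, $\E\,\Pi(s,Y)=(1-\bar p+s\bar p)^D$, which is the generating function of a binomial law. Theorem~\ref{thm:law} with $s=0$, and with $s=1/2$ and Markov's inequality, gives
\[
\limsup_{n\to\infty}\Prob(K_n=0)\le(1-\bar p)^D,\qquad\limsup_{n\to\infty}\Prob\big(K_n\le\bar pD/2\big)\le e^{-\bar pD/8}
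\]
for every consistent sequence. By Theorem~\ref{thm:sharp}, the binomial law is attained.

For instance, let $a=1/2$, which corresponds to a noise standard deviation $2e^{-3}\approx0.1$. The right hand side of \eqref{eq:exp} is increasing for $u_i<0$. So $y_i\le-0.11$ implies $u_i\le-1/4$, and then $p_i\ge1/4$. This event has probability at least $\Prob(U_i\le0)\,\Prob(E_i\le-0.61)>0.135$, whence $\bar p>1/30$. For $D=150$, the decoder is asymptotically differentiable at its MAP estimate for less than $1\%$ of the data.

\subsection{Linear Bayesian inverse problem}
Let $O=1$, $D\ge2$ and $\F(u)=u_D$. The posterior is Gaussian, with covariance $\GLap=\diag(1,\dots,1,\frac12)$. For $\eps\in(0,1]$ we use the ReLU decoder
\[
\psi(u)=u_D+\eps\max_{i<D}|u_i| .
\]
Its Jacobian, wherever it exists, is within $\eps$ of the true one. Its root mean square error under the prior is $\mathcal O(\eps\sqrt{\log D})$.

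\begin{prop}\label{prop:max}
For $y<0$, the MAP estimate for $\psi$ is exact and has kink order $K=D-1$. For all sufficiently small $\theta$, every global minimizer of $L_\theta$ satisfies
\[
\|\Gpost-\GLap\|\ge\min\Big\{\frac14,\ \frac{\eps\sqrt K}{20}\Big\},\qquad(\Gpost)_{DD}\ge\Big(\frac{\eps^2K}{200}\Big)^2 .
\]
\end{prop}

\begin{proof}
Let $m(u)=\max_{i<D}|u_i|$. Minimizing $\Phi_\psi$ over $u_D$ leaves $\frac12\sum_{i<D}u_i^2+\frac14(\eps m(u)-y)^2$. So the unique MAP estimate is $u_*=(0,\dots,0,y/2)$. There $\psi'=\psi$, $K=D-1$ and $\ell(z)=\eps|y|m(z)/2$. The constraint in Theorem~\ref{thm:loss}(i) leaves only $z_D$ free, and minimality gives $z=0$. Writing
\[
C=\begin{pmatrix}C_0&0\\ w^\T&\gamma\end{pmatrix},\qquad C_0\in\R^{K\times K},
\]
we obtain
\[
\mathcal E=\|C_0^{-1}\|_{\mathrm F}^2+\|C_0\|_{\mathrm F}^2+\frac{1+|C_0^{-\T}w|^2}{\gamma^2}+2\gamma^2+|w|^2+\sum_{k\le K}\big(w_k+\eps m(c_k)\big)^2 .
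\]
The choice $C_0=I$, $\gamma^2=1/\sqrt2$, $w_k=-\eps/(2+\sqrt2)$ shows that
\[
\min\mathcal E\le2K+2\sqrt2+K\eps^2/\sqrt2 .
\]
For a lower bound, we keep only the diagonal entries in the first two terms. We also use $(w_k+t)^2\ge0.9t^2-9w_k^2$ and $m(c_k)\ge C_{kk}$. This gives
\[
\mathcal E\ge2K\sqrt{1+0.9\eps^2}+2\sqrt2-8|w|^2\ge2K+2\sqrt2+\tfrac34K\eps^2-8|w|^2 .
\]
Every minimizer therefore has $|w|^2\ge K\eps^2/200$. The second claim follows from $(\Gamma^2)_{DD}\ge\Gamma_{DD}^2\ge|w|^4$.

For the first claim, suppose that $\eta=\|\Gamma^2-\GLap\|\le1/4$. The matrix square root is $1$-Lipschitz in the spectral norm on matrices $\succeq I/4$, so $\|\Gamma-\GLap^{1/2}\|\le\eta$. The blocks of $\Gamma$ then satisfy $C_0C_0^\T\succeq\frac34I$ and $|C_0w|\le\eta$. Hence $\eta\ge\frac{\sqrt3}2|w|\ge\eps\sqrt K/20$.
\end{proof}

The order $\eps\sqrt K$ in Theorem~\ref{thm:loss}(ii) is thus optimal. With $\eps=D^{-1/4}$, both the root mean square error and the uniform Jacobian error of the decoder vanish as $D\to\infty$. Yet, for half of the data, the reported variance of $u_D$ grows at least linearly in $D$, while its prior variance is $1$ and its posterior variance is $1/2$. With the loss of Corollary~\ref{cor:shift}, the covariance error is at most $3\eps$.

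\section{Conclusions}\label{sec:concl}
The kinks of a ReLU decoder form a null set of parameters, but the data that lead to them are not rare, and improving the decoder does not make them rare. We bounded the law of the kink order in terms of the true forward map alone (Theorem~\ref{thm:law}) and constructed decoders that attain the bound (Theorem~\ref{thm:sharp}). We also determined what the loss of Ref.~\cite{source} returns at a kink (Theorem~\ref{thm:loss}). In fixed dimension its covariance converges as the Jacobian error vanishes. That error can however be amplified by the square root of the kink order, and a shift of the base point of the finite differences removes the amplification (Corollary~\ref{cor:shift}).

The analysis has some limits. The results on the loss concern exact minimizers, with $\theta$ small for the given decoder and datum, and they do not cover the error of the encoder. The amplification is a worst case statement, and we have not measured it on trained networks. When $O>D$, several data share one MAP estimate and may call for differently aligned grids. The bound \eqref{eq:main} still holds there, but we have proved equality only under the hypotheses of Theorem~\ref{thm:law}(ii). Finally, we do not know whether the inequality between generating functions can be strengthened to stochastic domination.

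\end{document}
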